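# The Space Complexity of Property Testing: A Shorter Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Canonne, Chen, Pires, Pitassi and Servedio determined the memory needed to test whether a Boolean function is linear, monotone, a junta, symmetric, or a linear threshold function. We give a short, self-contained proof of all ten of their bounds.

The five lower bounds follow from one application of Markov's inequality to the transition probabilities of the tester. The five upper bounds use only estimates of correlations with fixed functions. Monotonicity is decided by estimating one number, and linear threshold functions are recognized from their sorted Chow parameters. The analysis of no earlier tester is assumed.

## 1 Introduction

A property tester decides whether an unknown function has a given property or is far from having it. Its cost is usually measured in queries. Canonne, Chen, Pires, Pitassi and Servedio [CCPPS26] measured instead the number of bits it keeps between queries, and found this number, up to constant or logarithmic factors, for five classical properties. This paper asks how little is needed to prove their theorem.

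### 1.1 Some motivating questions

The proofs in [CCPPS26] take about thirty pages, and the work is concentrated in three places.

- The lower bounds use two separate frameworks: corruptible block systems for symmetry and monotonicity, and good parities with a mean-field chain for the other properties. Does one argument cover all five?
- The monotonicity tester has two stages. Its analysis uses matchings in the violation graph, the Lehman–Ron routing theorem, and VC theory. Are these needed?
- The tester for linear threshold functions (LTFs) is given as a sketch, and inherits its correctness from the long analysis in [MORS10]. Is there a short complete proof?

### 1.2 The testing framework

We use the model of [CCPPS26] unchanged. A tester is a randomized finite automaton that runs forever and makes one query per step. Its verdict is the long-run fraction of time it spends in accepting states. Its transition rule is arbitrary, so tables that do not depend on the input cost no memory. Section 4.1 gives the definition.

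### 1.3 Main results

**Main Theorem** ([CCPPS26])**.** For every sufficiently small constant $\varepsilon>0$, the space complexity of $\varepsilon$-testing each property in Table 1 satisfies the bounds shown there.

| Property | Upper bound | Lower bound |
|---|---|---|
| Linearity | $O(n)$ (Theorem 10) | $\Omega(n)$ (Theorem 17) |
| Monotonicity | $O(\sqrt n\log^2 n)$ (Theorem 6) | $\Omega(\sqrt n)$ (Theorem 18) |
| $k$-juntas, $1\le k\le n^{0.99}$ | $O(k\log n)$ (Theorem 10) | $\Omega(k\log n)$ (Theorem 17) |
| Symmetry | $O(\log n)$ (Theorem 10) | $\Omega(\log n)$ (Theorem 17) |
| LTFs | $O(\log n)$ (Theorem 11) | $\Omega(\log n)$ (Theorem 17) |

Table 1: Bits of memory for testing functions of $n$ variables.

The proof gives slightly more. The upper bounds hold for every constant $\varepsilon$ and use only uniformly random queries. The four lower bounds other than monotonicity hold for all $\varepsilon\le1/5$. The space for monotonicity improves from $\tilde O(\sqrt n/\varepsilon^2)$ to $\tilde O(\sqrt n/\varepsilon)$.

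### 1.4 Discussion and future work

The Main Theorem concerns space only, and we do not try to save queries: our $m$-bit testers make $2^{O(m)}$ of them. For linearity and symmetry, the classical testers used in [CCPPS26] achieve the same space with $O(1)$ queries.

Our LTF analysis uses compactness, so the dependence of its constant on $\varepsilon$ is not explicit. Replacing Lemma 12 by [DDFS14, Theorem 7] would make it explicit. We leave open the $\log^2 n$ gap for monotonicity.

### 1.5 Related work

The closest work is [CCPPS26], which contains the only earlier proof we know. The companion manuscript announced there was not available to us. We take the following ideas from [CCPPS26]:

- comparing transition probabilities multiplicatively;
- keeping the heavy points and re-randomizing the light ones, as in its linearity lower bound;
- the families of hard functions, including those based on Talagrand's random DNF [Tal96];
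- testing monotonicity through a noisy, truncated version of the input on a hard-wired sample;
- enumerating candidate juntas, and estimating Fourier coefficients one at a time.

Correlation queries are a form of Kearns's statistical queries [Kea98], which were connected to memory in [SVW16]. Our lower bound hypothesis is a variant of statistical query dimension [BFJ+94]. Restricting it to part of the domain is in the spirit of [Fel12].

Four lemmas that we prove are known or rest on known ideas. Lemma 5 is essentially O'Cinneide's perturbation bound [O'C93]; see also [TVW15]. Lemma 7 is the sorting argument of [GGL+00], whose real-valued form appears in [Fer23]; see also [BRY14]. Lemma 12 is a qualitative form of the robust Chow theorem of [OS11], and its proof borrows from [Gol06, DDFS14] the idea of trapping the disagreements in a hyperplane. Lemma 13 uses Birgé's geometric bucketing [Bir87].

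Our contributions are the common lower bound, the one-number analysis of monotonicity, the LTF tester, and the short doubling proof of Lemma 12.

### 1.6 AI methodology

The proofs and text were produced by an AI system (Claude). They have not been refereed or formally verified.

## 2 Technical Overview

### 2.1 Upper bounds

One counter suffices to estimate the correlation of the input $f$ with any fixed function. For symmetry, linearity and juntas, the distance to the property is an explicit expression in such correlations.

For monotonicity, we smooth $f$ and add two quantities: how far smoothing moved $f$, and the total amount by which the smoothed function decreases along edges. This score is small for monotone $f$, and it is always at least the distance to monotonicity. It is also Lipschitz, so truncation, sampling and rounding need no separate case analysis.

For LTFs, the Chow parameters approximately determine the function. Once sorted by magnitude, they lie in a set covered by polynomially many small balls. The tester tries each ball that contains the sorted parameters of some LTF.

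### 2.2 Lower bounds

For each transition of the tester, mark the query–answer pairs that contribute most to it. Take a random function with the property and re-randomize its unmarked points. The result is far from the property, by counting.

Suppose the random function has small correlation with every fixed function. Then it agrees with about half of the marked pairs, which bounds each transition probability from below. The change caused by re-randomizing is also a correlation, so it is small on the same scale. Every transition probability therefore changes by a factor close to 1.

## 3 Preliminaries

We encode each input and output bit $b$ as $(-1)^b$. Thus Boolean functions map $X=\{\pm1\}^n$ to $\{\pm1\}$. Let $N=2^n$; asymptotic statements refer to $n\to\infty$.

Inner products $\langle f,g\rangle=\mathbf E[fg]$ and the norms $\|\cdot\|_1,\|\cdot\|_2$ of functions use the uniform measure. The Euclidean norm of a vector is $\|\cdot\|$. We write $\chi_S(x)=\prod_{i\in S}x_i$, $\hat f(S)=\langle f,\chi_S\rangle$, and $a_+=\max(a,0)$. The point $x^{i\to b}$ is $x$ with coordinate $i$ set to $b$.

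For Boolean $f,g$, let $\operatorname{dist}(f,g)=\Pr[f\ne g]=(1-\langle f,g\rangle)/2$. A function is *$\varepsilon$-far* from a property $\mathcal P$ if its distance to every member of $\mathcal P$ is at least $\varepsilon$.

The *noise operator* is $T_\rho f(x)=\mathbf E f(y)$, where independently each $y_i$ equals $x_i$ with probability $\rho$ and is otherwise uniform. It multiplies $\hat f(S)$ by $\rho^{|S|}$. It preserves monotonicity, because $T_\rho f$ is an average of restrictions of $f$.

Besides Parseval's identity, basic Markov chain theory, and the inequalities of Markov, Chebyshev and Hoeffding, we use the following textbook facts.

**Fact 1.**

- (a) [BTK51] The cube $X$ can be partitioned into $\binom n{\lfloor n/2\rfloor}\le N/\sqrt n$ chains.
- (b) [Erd45] If $K$ of the numbers $|w_1|,\dots,|w_n|$ exceed $t$, then $\Pr[|w_0+\sum_i w_ix_i|\le t]\le1/\sqrt K$.
- (c) (Central limit theorem.) Along a sequence of weight vectors with $\max_i|w_i|\to0$ and $\|w\|\to\sigma$, the sum $\sum_iw_ix_i$ converges in law to a centered Gaussian of variance $\sigma^2$.
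- (d) For $0<\eta\le1$, the unit ball of $\mathbb R^J$ is covered by at most $(3/\eta)^J$ balls of radius $\eta$.
- (e) [O'D14, Chapter 2] A monotone Boolean $f$ satisfies $\sum_S|S|\hat f(S)^2=\sum_i\hat f(\{i\})\le\sqrt n$.

### 3.1 The properties

The *linear* functions are the parities $\chi_S$. A function is *monotone* if it is nondecreasing in each coordinate. It is *symmetric* if it is constant on each level set of $\sum_ix_i$, and a *$k$-junta* if it depends on at most $k$ coordinates. An *LTF* is the sign of an affine function $\ell$. By shifting the constant term, we may assume that $\ell$ has no zero on $X$.

## 4 The Bounded-Memory Model

### 4.1 Memory-bounded testers

**Definition 2** ([CCPPS26])**.** An *$M$-state tester* $\mathcal A$ has states $1,\dots,M$, each labeled accept or reject, and starts in state 1. In state $s$ it draws a query $x$ from a distribution $\mathcal Q_s$. On receiving the answer $b$, it moves to state $t$ with probability $\mathcal M_s(x,b,t)$. It uses $\lceil\log_2M\rceil$ bits.

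For a transition $e=(s,t)$, put $W_e(x,b)=\mathcal Q_s(x)\mathcal M_s(x,b,t)\ge0$. On input $f$, the tester is the Markov chain with transition probabilities

$$\mathcal A_f(e)=\sum_{x\in X}W_e(x,f(x)).\tag{1}$$

For a chain $\mathcal C$ started in state 1, let

$$\hat p_{\mathcal C}(t)=\lim_{T\to\infty}\frac1T\sum_{j=0}^{T-1}\Pr[\mathcal C\text{ is in state }t\text{ at time }j].$$

We call $\mathcal A$ an *$\varepsilon$-tester for $\mathcal P$* if the total $\hat p_{\mathcal A_f}$-mass of the accepting states is at least $2/3$ for $f\in\mathcal P$, and at most $1/3$ for $f$ that is $\varepsilon$-far from $\mathcal P$.

We describe all our testers in the following form.

**Definition 3.** An *$m$-bit correlation algorithm* is a deterministic procedure with at most $2^m$ configurations. Each configuration either halts with a verdict or makes a *call* to a function $\phi\colon X\to[-2^m,2^m]$. A valid answer is any number within $2^{-m}$ of $\langle f,\phi\rangle$. The current configuration and the answer determine the next configuration.

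**Lemma 4.** Suppose an $m$-bit correlation algorithm accepts every $f\in\mathcal P$ and rejects every $\varepsilon$-far $f$, for all valid answers. Then $\mathcal P$ has an $\varepsilon$-tester with $O(m)$ bits.

*Proof.* On such an $f$, a run with valid answers never repeats a configuration, since otherwise it could be made to loop forever. So it makes at most $2^m$ calls.

To answer a call, repeat the following $T=2^{5m+2}$ times: query a uniform $x$, and add to a counter a random sign with mean $2^{-m}\phi(x)f(x)$. Return the counter times $2^m/T$. By Hoeffding's inequality, the answer is invalid with probability at most $2\exp(-2^{m+1})\le2^{-m}/3$.

The tester stores the configuration, the counter, and the number of repetitions so far. Halting configurations become absorbing states. With probability at least $2/3$, it is absorbed with the correct verdict. □

A correlation algorithm evaluates a long sum by keeping an index and a rounded running total. With $O(m)$ bits, it can add $2^{O(m)}$ terms of size $2^{O(m)}$ to accuracy $2^{-m}$. We use this without further comment.

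### 4.2 A Markov chain result for lower bounds

The following lemma is proved in Appendix A.

**Lemma 5.** Let $\mathcal C,\mathcal C'$ be chains on the same $M$ states with $\kappa^{-1}\mathcal C(e)\le\mathcal C'(e)\le\kappa\,\mathcal C(e)$ for every transition $e$. Then $\hat p_{\mathcal C}(t)\le\kappa^{2M}\hat p_{\mathcal C'}(t)$ for every state $t$.

## 5 Upper Bounds

### 5.1 Space upper bound for monotonicity

**Theorem 6.** For $0<\varepsilon<1$, monotonicity has an $\varepsilon$-tester with $O(\varepsilon^{-1}\sqrt n\,\log n\,\log(n/\varepsilon))$ bits.

For $h\colon X\to\mathbb R$, define

$$v_h(x)=\sum_{i=1}^n\big(h(x^{i\to-1})-h(x^{i\to1})\big)_+,\qquad V(h)=\mathbf E\,v_h .$$

The triangle inequality gives $|V(h)-V(h')|\le2n\|h-h'\|_1$.

**Lemma 7.** For every $h\colon X\to\mathbb R$ there is a monotone $h^*\colon X\to\mathbb R$ with $\|h-h^*\|_1\le V(h)$.

*Proof.* Let $\mathsf S_i$ be the operator that sorts the two values on each edge in direction $i$ into increasing order. Then $V(h)=\sum_i\|h-\mathsf S_ih\|_1$.

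Minima and maxima of nondecreasing functions are nondecreasing, so $\mathsf S_i$ preserves monotonicity in every other direction. Hence $h^*=\mathsf S_1\cdots\mathsf S_nh$ is monotone.

Sorting two pairs of numbers does not increase their $\ell_1$ distance, so $\mathsf S_i$ does not increase $L^1$ distances. Therefore

$$\|h-h^*\|_1\le\sum_i\|\mathsf S_1\cdots\mathsf S_{i-1}h-\mathsf S_1\cdots\mathsf S_{i-1}\mathsf S_ih\|_1\le\sum_i\|h-\mathsf S_ih\|_1.\qquad\square$$

Set $\rho=1-\varepsilon/(4\sqrt n)$ and $L=\lceil(4\sqrt n/\varepsilon)\ln(24n/\varepsilon)\rceil$, so that $\rho^L\le\varepsilon/(24n)$. For the input $f$, define

$$\Phi(h)=1-\langle f,h\rangle+V(h),\qquad p=\sum_{|S|\le L}\rho^{|S|}\hat f(S)\chi_S .$$

The tester will estimate $\Phi(p)$.

**Lemma 8.** If $f$ is monotone, then $\Phi(p)\le3\varepsilon/8$. If $f$ is $\varepsilon$-far from monotone, then $\Phi(p)\ge7\varepsilon/8$.

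*Proof.* Let $h=T_\rho f$. By Parseval, $\|h-p\|_1\le\|h-p\|_2\le\rho^L$. Hence $|\Phi(h)-\Phi(p)|\le(2n+1)\rho^L\le\varepsilon/8$.

If $f$ is monotone, then $V(h)=0$, and Fact 1(e) gives

$$\Phi(h)=\sum_S(1-\rho^{|S|})\hat f(S)^2\le(1-\rho)\sum_S|S|\hat f(S)^2\le\varepsilon/4 .$$

Now let $f$ be $\varepsilon$-far. The Boolean function $\operatorname{sign}h^*$, with $\operatorname{sign}0=1$, is monotone. Wherever it differs from $f$ we have $|f-h^*|\ge1$. Also $|f-h|=1-fh$, since $|h|\le1$. So

$$\varepsilon\le\|f-h^*\|_1\le\|f-h\|_1+V(h)=\Phi(h).\qquad\square$$

Let $d\le(n+1)^L$ be the number of sets $S$ with $|S|\le L$.

**Lemma 9.** There is a list $Y$ of $\operatorname{poly}(nd/\varepsilon)$ points of $X$ with the following property. For every $q=\sum_{|S|\le L}a_S\chi_S$ with all $|a_S|\le1$, the average of $v_q$ over $Y$ is within $\varepsilon/8$ of $V(q)$.

*Proof.* Let $\eta=\varepsilon/(64nd)$. Rounding each $a_S$ toward zero to a multiple of $\eta$ changes $v_q$ by at most $2nd\eta=\varepsilon/32$ at every point. So it suffices to achieve error $\varepsilon/16$ for the rounded polynomials, of which there are at most $(3/\eta)^d$.

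Take $\lceil d/\eta^3\rceil$ independent uniform points. Since $0\le v_q\le2nd$, Hoeffding's inequality bounds the failure probability for one polynomial by $2e^{-8d/\eta}$. A union bound finishes the proof, as $2(3/\eta)^de^{-8d/\eta}<1$. □

*Proof of Theorem 6.* We have $p(y)=\langle f,\Lambda_y\rangle$, where $\Lambda_y=\sum_{|S|\le L}\rho^{|S|}\chi_S(y)\chi_S$ is bounded by $d$ and does not depend on $f$. By Lemma 9, $\Phi(p)$ is within $\varepsilon/8$ of

$$1-\sum_{|S|\le L}\rho^{|S|}\langle f,\chi_S\rangle^2+\frac1{|Y|}\sum_{y\in Y}\sum_{i=1}^n\big(\langle f,\Lambda_{y^{i\to-1}}-\Lambda_{y^{i\to1}}\rangle\big)_+ .$$

This expression has $\operatorname{poly}(nd/\varepsilon)$ terms, each needing one call. With $Y$ hard-wired, a correlation algorithm evaluates it to within $\varepsilon/16$ using $O(\log(nd/\varepsilon))=O(L\log n)$ bits. It accepts if the result is at most $5\varepsilon/8$. This is correct by Lemma 8, and Lemma 4 gives the tester. □

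### 5.2 Space upper bounds for symmetry, linearity and $k$-juntas

**Theorem 10.** For every constant $\varepsilon>0$, symmetry, linearity and $k$-juntas have $\varepsilon$-testers with $O(\log n)$, $O(n)$ and $O(k\log n)$ bits, respectively.

*Proof.* For these three properties, $\max_{g\in\mathcal P}\langle f,g\rangle$ equals, respectively,

$$\sum_{j=-n}^n\big|\langle f,\mathbf 1_{x_1+\dots+x_n=j}\rangle\big|,\qquad\max_S\,\langle f,\chi_S\rangle,\qquad\max_{|J|=k}\sum_{z\in\{\pm1\}^J}\big|\langle f,\mathbf 1_{x_J=z}\rangle\big| .$$

This value is 1 if $f\in\mathcal P$, and at most $1-2\varepsilon$ if $f$ is $\varepsilon$-far. The expressions have $O(n)$, $2^n$ and $\binom nk2^k$ terms. Evaluate the relevant one term by term to within $\varepsilon/2$, compare it with $1-\varepsilon$, and apply Lemma 4. □

### 5.3 Space upper bound for LTFs

**Theorem 11.** For every constant $\varepsilon>0$, LTFs have an $\varepsilon$-tester with $O(\log n)$ bits.

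The *Chow vector* of $h\colon X\to\mathbb R$ is $c(h)=(\hat h(\emptyset),\hat h(\{1\}),\dots,\hat h(\{n\}))$. By Parseval, $\|c(h)\|\le\|h\|_2$.

Call $h\colon X\to\{0,\pm1\}$ *separable* if some affine function $\ell$ satisfies $h\ell>0$ wherever $h\ne0$. In that case

$$\mathbf E|h\ell|=\langle h,\ell\rangle\le\|c(h)\|\,\|\ell\|_2.\tag{2}$$

If $g$ is an LTF and $f$ is Boolean, then $h=(g-f)/2$ is separable and $\mathbf E|h|=\operatorname{dist}(f,g)$. So (2) gives Chow's theorem [Cho61]: $c(f)=c(g)$ implies $f=g$. We need a version that tolerates error.

**Lemma 12.** For every $\varepsilon>0$ there is $\delta\in(0,1)$, independent of $n$, such that the following holds. If $g$ is an LTF, $f$ is Boolean, and $\|c(f)-c(g)\|\le\delta$, then $\operatorname{dist}(f,g)<\varepsilon$.

*Proof.* Call $\alpha>0$ *bad* if there are separable functions $h_1,h_2,\dots$, on cubes of any dimensions, with

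$$\|c(h_j)\|\to0\qquad\text{and}\qquad\mathbf E|h_j|\to\alpha .$$

If the lemma fails, some $\alpha\ge\varepsilon$ is bad. We show that whenever $\alpha$ is bad, so is $2\alpha$. This is a contradiction, since bad numbers are at most 1.

**Step 1: the separating functions converge.** Fix an integer $K>1/\alpha^2$, and add dummy variables so that every cube has dimension at least $K$. Let $\ell_j$ separate $h_j$, with $\|\ell_j\|_2=1$. Order the variables by decreasing absolute weight in $\ell_j$.

Split $\ell_j$ into a *head*, consisting of the constant term and the first $K$ variables, and a *tail*. Pass to a subsequence along which the heads converge to $\ell=w_0+\sum_{i=1}^Kw_ix_i$ and the $L^2$ norms of the tails converge to some $\sigma$.

By (2), $\mathbf E|h_j\ell_j|\to0$. Markov's inequality then gives

$$\liminf_j\Pr[|\ell_j|\le t]\ge\alpha\qquad\text{for every }t>0.\tag{3}$$

If $w_K\ne0$, then Fact 1(b) with $t=|w_K|/2$ contradicts (3). So $w_K=0$, and the largest tail weight tends to zero. By Fact 1(c), $\ell_j$ converges in law to $\ell$ plus an independent Gaussian of variance $\sigma^2$. If $\sigma>0$, this law is continuous, which contradicts (3) for small $t$. Hence $\sigma=0$, so $\|\ell_j-\ell\|_2\to0$ and $\|\ell\|_2=1$.

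**Step 2: eliminating a variable.** We now have $\mathbf E|h_j\ell|\to0$. The fixed function $\ell$ takes finitely many values, so $\Pr[h_j\ne0\text{ and }\ell\ne0]\to0$.

Redefine $h_j$ to be zero wherever $\ell\ne0$. It stays separable and changes by $o(1)$ in $L^2$, so the sequence still shows that $\alpha$ is bad.

Since $\alpha>0$, the nonzero function $\ell$ has a zero. So it is not constant, and $w_1\ne0$. Solve $\ell=0$ as $x_1=a(y)$, where $a$ is affine and $y=(x_2,x_3,\dots)$. Define

$$h_j'(y)=h_j(1,y)+h_j(-1,y).$$

A summand can be nonzero only if its first argument is $a(y)$. Thus $h_j'$ takes values in $\{0,\pm1\}$ and is separated by $\ell_j(a(y),y)$. Its cube has half as many points. Therefore $\mathbf E|h_j'|=2\mathbf E|h_j|$, and each entry of $c(h_j')$ is twice the corresponding entry of $c(h_j)$. So $2\alpha$ is bad. □

Call a vector $(a_0,\dots,a_n)$ *sorted* if its norm is at most 1 and $a_1\ge\dots\ge a_n\ge0$.

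**Lemma 13.** For fixed $0<\eta\le1$, the sorted vectors are covered by $n^{O(1)}$ balls of radius $2\eta$.

*Proof.* Let $n_0=0$ and $n_{j+1}=\min(n,\lfloor(1+\eta^2)n_j\rfloor+1)$. This sequence reaches $n$ after $J=O(\log n)$ steps. Given a sorted $a$, define $\bar a_0=a_0$ and $\bar a_i=a_{n_{j+1}}$ for $n_j<i\le n_{j+1}$.

Suppose exactly $r$ of $a_1,\dots,a_n$ exceed $t$. Then the number of $\bar a_1,\dots,\bar a_n$ exceeding $t$ is the largest $n_j\le r$, which is at least $r/(1+\eta^2)$. Integrating against $2t\,dt$ over $t>0$ gives $\|\bar a\|^2\ge\|a\|^2/(1+\eta^2)$. Since $0\le\bar a_i\le a_i$ for $i\ge1$,

$$\|a-\bar a\|^2\le\|a\|^2-\|\bar a\|^2\le\eta^2 .$$

All the vectors $\bar a$ lie in the unit ball of one subspace of dimension $J+1$. Apply Fact 1(d) to that ball. □

*Proof of Theorem 11.* For Boolean $f$, let $c^*(f)$ be the sorted vector consisting of $\hat f(\emptyset)$ followed by the numbers $|\hat f(\{i\})|$ in decreasing order. It is the Chow vector of a function obtained from $f$ by permuting and negating variables. These operations preserve the distance to the class of LTFs.

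Take $\delta$ from Lemma 12, and cover the sorted vectors by $n^{O(1)}$ balls of radius $\delta/4$. Hard-wire the centers of those balls that contain $c^*(g)$ for some LTF $g$. For each such center $z$, the algorithm estimates $\|c^*(f)-z\|$ to within $\delta/4$. It accepts if some estimate is at most $\delta/2$.

**Correctness.** Every LTF is accepted. If $f$ is accepted, then $\|c^*(f)-c^*(g)\|\le\delta$ for some LTF $g$. Lemma 12, applied after permuting and negating the variables of each function, shows that $f$ is not $\varepsilon$-far.

**Memory.** Write $a=c^*(f)$ and let $\tau=\delta/(16\sqrt{n+1})$. One call estimates $a_0$ to within $\tau$. To estimate $a_j$ for $j\ge1$, go through the multiples $t$ of $\tau$ in $[0,1]$. For each $t$, estimate the numbers $|\hat f(\{i\})|$ one at a time to within $\tau$, and count the estimates that are at least $t$. Return the largest $t$ whose count is at least $j$.

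The value $t=0$ qualifies, as does every $t\le a_j-\tau$. No $t>a_j+\tau$ qualifies. So the returned value $\tilde a_j$ is within $2\tau$ of $a_j$, and $\|\tilde a-a\|\le\delta/8$.

Accumulating $\sum_j(\tilde a_j-z_j)^2$ to within $(\delta/8)^2$ now gives the required estimate. The algorithm holds a constant number of indices, counters and running totals, each with polynomial range. Lemma 4 completes the proof. □

## 6 Lower Bounds

### 6.1 A framework for all five lower bounds

Fix a nonempty set $U\subseteq X$. Let $u=|U|$, and write $\phi\cdot f=\sum_{x\in U}\phi(x)f(x)$.

**Definition 14.** A random Boolean function $F$ is *$D$-spread on $U$* if $\mathbf E[(\phi\cdot F)^2]\le u^2/D$ for every fixed $\phi\colon U\to[-1,1]$.

**Theorem 15.** Suppose that some random function $F$, always in $\mathcal P$, is $D$-spread on $U$, and that $|\mathcal P|<\frac12e^{u/100}$. Then for $\varepsilon\le u/(5N)$, every $\varepsilon$-tester for $\mathcal P$ has more than $D^{1/10}/3$ states.

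*Proof.* Suppose $\mathcal A$ is an $\varepsilon$-tester with $M$ states, where $D\ge(3M)^{10}$.

Averaging Definition 14 over uniformly random $\phi\colon U\to\{\pm1\}$ gives $u\le u^2/D$. So $u\ge D$, and a uniformly random Boolean function $R$ is also $D$-spread on $U$. Let $r=\lfloor u/(2M^2)\rfloor\ge u/(4M^2)$.

**The far function.** For each of the $M^2$ transitions $e$, let $H_e$ consist of $r$ pairs $(x,b)\in U\times\{\pm1\}$ of largest weight $W_e(x,b)$. Let $\theta_e$ be the smallest weight in $H_e$. Call $x\in U$ *light* if it occurs in no pair of any $H_e$. At least $u-M^2r\ge u/2$ points are light.

Let $G$ equal $R$ on the light points and $F$ on the rest of $X$. By Hoeffding's inequality, the probability that $R$ disagrees with a fixed function on less than $2/5$ of the light points is at most $e^{-u/100}$. By a union bound, $G$ is $\varepsilon$-far from $\mathcal P$ with probability greater than $1/2$.

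**The transition probabilities.** Define $\phi_e(x)=\sum_{b:(x,b)\in H_e}b\in\{0,\pm1\}$. Keeping only the pairs of $H_e$ in (1) gives

$$\mathcal A_F(e)\ge\theta_e\sum_{(x,b)\in H_e}\frac{1+bF(x)}2=\frac{\theta_e}2\,(r+\phi_e\cdot F).\tag{4}$$

At a light point $x$, both weights lie in $[0,\theta_e]$. So $W_e(x,1)-W_e(x,-1)=\theta_e\psi_e(x)$ for some $\psi_e(x)\in[-1,1]$. Set $\psi_e=0$ on the rest of $U$. Then (1) gives

$$\mathcal A_G(e)-\mathcal A_F(e)=\frac{\theta_e}2\,(\psi_e\cdot R-\psi_e\cdot F).\tag{5}$$

The functions $\phi_e$ and $\psi_e$ depend only on the tester and on $U$. Hence the sum

$$Z=\sum_e\big(|\phi_e\cdot F|+|\psi_e\cdot F|+|\psi_e\cdot R|\big)$$

satisfies

$$\mathbf EZ\le\frac{3M^2u}{\sqrt D}\le\frac u{81M^3}\le\frac r{20M}.$$

By Markov's inequality, $Z\le r/(10M)$ with probability at least $1/2$.

**The contradiction.** Fix an outcome in which $Z\le r/(10M)$ and $G$ is $\varepsilon$-far. By (4) and (5), every transition satisfies

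$$|\mathcal A_G(e)-\mathcal A_F(e)|\le\frac{\theta_eZ}2\le\frac Z{r-Z}\,\mathcal A_F(e)\le\frac{\mathcal A_F(e)}{10M-1}.$$

So Lemma 5 applies with $\kappa=1+1/(8M)$, and $\kappa^{2M}\le e^{1/4}<2$. The accepting mass on $G$ is at most $1/3$. The accepting mass on $F\in\mathcal P$ is therefore less than $2/3$, a contradiction. □

We need two kinds of spread functions.

**Observation 16.**

- (a) A uniformly random member of a set of $D$ parities is $D$-spread on $X$.
- (b) Partition $U$ into blocks of size at most $u/D$. If $F$ equals an independent uniform sign on each block, then $F$ is $D$-spread on $U$.

*Proof.* In (a), $\mathbf E[(\phi\cdot F)^2]\le(N^2/D)\sum_S\hat\phi(S)^2\le N^2/D$. In (b), summing over the blocks $B$ gives $\mathbf E[(\phi\cdot F)^2]\le\sum_B|B|^2\le u^2/D$. □

### 6.2 Space lower bounds for symmetry, linearity, $k$-juntas and LTFs

**Theorem 17.** For $\varepsilon\le1/5$, an $\varepsilon$-tester needs $\Omega(\log n)$ bits for symmetry, $\Omega(n)$ bits for linearity, $\Omega(k\log n)$ bits for $k$-juntas with $1\le k\le n^{0.99}$, and $\Omega(\log n)$ bits for LTFs.

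*Proof.* Apply Theorem 15 with $U=X$ and the following choices, which are spread by Observation 16.

| Property | Random member $F$ | $D$ | Bound on the size of $\mathcal P$ |
|---|---|---|---|
| Symmetry | an independent sign on each level | $\sqrt n$ | $2^{n+1}$ |
| Linearity | a random parity | $2^n$ | $2^n$ |
| $k$-juntas | a random parity of $k$ variables | $\binom nk\ge n^{0.01k}$ | $n^k2^{2^k}$ |
| LTFs | a random variable $x_i$ | $n$ | $(2N+1)^{n+1}$ |

The first row uses the fact that each level has at most $N/\sqrt n$ points. In the last row, an LTF is determined by its Chow vector, whose entries are multiples of $1/N$ in $[-1,1]$. In every row $|\mathcal P|=2^{o(N)}$, so the theorem applies for large $n$ and gives a bound of $\Omega(\log D)$ bits. □

### 6.3 Space lower bound for monotonicity

**Theorem 18.** There is a constant $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every $\varepsilon$-tester for monotonicity needs $\Omega(\sqrt n)$ bits.

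*Proof.* Let $k=\lfloor\sqrt n\rfloor$. Choose $2^k$ independent uniform $k$-subsets of the coordinates, called *terms*. A point *satisfies* a term if it equals 1 on all coordinates of that term.

By Chebyshev's inequality, at least $3/4$ of all points have a number $w$ of ones with $|w-n/2|\le\sqrt n$. Such a point satisfies a random term with probability

$$q=\prod_{i=0}^{k-1}\frac{w-i}{n-i}=2^{-k}\big(1\pm O(1/\sqrt n)\big)^k=\Theta(2^{-k}).$$

It satisfies exactly one term with probability $2^kq(1-q)^{2^k-1}=\Omega(1)$. We can therefore fix the terms so that the set $U$ of points satisfying exactly one term has size $u\ge\beta N$, for an absolute constant $\beta>0$.

Partition $U$ into blocks according to the term satisfied. Let $F$ be an independent uniform sign on each block, $-1$ on points satisfying no term, and $+1$ on points satisfying two or more. Moving up in the cube can only enlarge the set of satisfied terms, so $F$ is always monotone. Each block has at most $2^{-k}N$ points, so $F$ is $\beta2^k$-spread on $U$ by Observation 16(b).

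A monotone Boolean function has at most $n+2$ possible restrictions to a chain. As in [Gil54], Fact 1(a) then bounds the number of monotone functions by $(n+2)^{N/\sqrt n}=2^{o(u)}$. Theorem 15 applies with $\varepsilon_0=\beta/5$ and gives a bound of $\Omega(k)$ bits. □

Theorems 6, 10, 11, 17 and 18 together prove the Main Theorem.

## A General tools

*Proof of Lemma 5.* The two chains have the same nonzero transitions. Delete the states that cannot be reached from state 1.

Suppose first that the chains are irreducible, so that $\hat p$ is the stationary distribution. For $t\ne s$, the ratio $\hat p_{\mathcal C}(t)/\hat p_{\mathcal C}(s)$ is the expected number of visits to $t$ between consecutive visits to $s$ [Nor97, Section 1.7]. Thus

$$\frac{\hat p_{\mathcal C}(t)}{\hat p_{\mathcal C}(s)}=\sum_{s'\ne s}\mathcal C(s,s')\;\mathbf E[\text{number of visits to }t\text{ before reaching }s\mid\text{start at }s'].$$

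These expectations do not depend on row $s$ of $\mathcal C$. Replacing that row by the corresponding row of $\mathcal C'$ therefore changes each ratio by a factor in $[\kappa^{-1},\kappa]$. After normalization, each stationary probability changes by a factor in $[\kappa^{-2},\kappa^2]$. The new chain is still irreducible, so replacing the rows one at a time gives the bound $\kappa^{2M}$.

In general, modify both chains so that each step is replaced, with probability $\lambda\in(0,1)$, by a jump to state 1. The modified chains are irreducible and satisfy the hypothesis with the same $\kappa$. The stationary probability of $t$ in the modification of $\mathcal C$ is

$$\lambda\sum_{j\ge0}(1-\lambda)^j\Pr[\mathcal C\text{ is in state }t\text{ at time }j].$$

Since Cesàro convergence implies Abel convergence, this tends to $\hat p_{\mathcal C}(t)$ as $\lambda\to0$. The same holds for $\mathcal C'$, so the bound passes to the limit. □
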